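\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{How much independence do the quantile-binomial and\\ Lehmann--Romano procedures need? A square-root threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The quantile-binomial and Lehmann--Romano step-down procedures control the upper tail of the false discovery proportion (FDP) when the null $p$-values are independent of the non-null ones. The first procedure also requires mutually independent nulls. We determine how far the assumption linking the two families can be weakened. With $m$ tests, suppose only that the vector of null $p$-values is independent of every set of $r$ non-null $p$-values. If $r=o(\sqrt m)$, each procedure can exceed its FDP bound with probability tending to one. If $r/\sqrt m\to\infty$, each keeps its level $\alpha$ up to a term of order $(m/r^2)^{1/4}$. For the Lehmann--Romano procedure, the worst-case probability is of order $\min\{1,\alpha(1+\log_+(m/r^2))\}$ for all $m$ and $r$. Finally, for any fixed $r$, the quantile-binomial procedure can fail with probability tending to one although the nulls are i.i.d.\ uniform and all the $p$-values are $r$-wise independent.
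\end{abstract}

\noindent\textit{AMS subject classifications:} 62J15, 62G10.\\
\textit{Keywords:} multiple testing, false discovery proportion, step-down, limited independence, moment matching.

\tableofcontents

\section{Introduction}

\subsection{Independence in FDP control}

A common way to control the FDP is to run a step-down algorithm along a family of procedures, each of which controls a $k$-family-wise error rate. Theorem~5.2 of Roquain's survey \cite{Roq2011} justifies this method when the number of false rejections of each procedure is independent of the numbers of correct rejections. Its Corollaries~5.3 and~5.4 cover two instances: the procedure of Lehmann and Romano \cite{LR2005}, with slightly enlarged thresholds, and the quantile-binomial procedure, whose thresholds are essentially those of Guo and Romano \cite{GR2007}. Both corollaries assume that the null and non-null $p$-values form two independent vectors. The conclusion of \cite{Roq2011} points to the strength of this requirement as a main limitation.

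Independence of two long vectors is a statement about interactions of all orders. On the other hand, a step-down algorithm only counts $p$-values below thresholds, and one could expect counts to be insensitive to interactions of high order. We show that interactions matter up to order $\sqrt m$, and that higher orders have a vanishing effect.

\subsection{Multiple testing setting}

A configuration $P$ consists of a set $\cH_0\subset\{1,\dots,m\}$ of true nulls and of a joint distribution of $p$-values $p_1,\dots,p_m\in[0,1]$ such that $\P(p_i\le u)\le u$ for all $i\in\cH_0$ and $u\in[0,1]$. We write $\cH_1$ for the complement of $\cH_0$, $m_0=|\cH_0|$ and $n=|\cH_1|$. The FDP of a rejection set $R$ is $\FDP(R)=|R\cap\cH_0|/(|R|\vee1)$. Given $\alpha,\gamma\in(0,1)$, the aim is to ensure $\P(\FDP(R)>\gamma)\le\alpha$.

A \emph{thresholding procedure} has the form $\{i:p_i\le t\}$, where $t$ may depend on the data in any measurable way. The step-down procedure with thresholds $t_1\le\dots\le t_m$ \emph{passes step $\ell$} if at least $\ell$ of the $p$-values are at most $t_\ell$. If it passes exactly $\hat\ell$ steps before the first failure, it rejects $\{i:p_i\le t_{\hat\ell}\}$, which has $\hat\ell$ elements (it rejects nothing if $\hat\ell=0$). Let
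\[
k_\ell=\lfloor\gamma\ell\rfloor+1,\qquad M_\ell=m-\ell+\lfloor\gamma(\ell-1)\rfloor+1.
\]
Following \cite{Roq2011}, we denote by $R^{LR}$ and $R^Q$ the step-down procedures with thresholds
\[
t^{LR}_\ell=\frac{\alpha k_\ell}{M_\ell},\qquad
t^Q_\ell=\max\big\{t\in[0,1]:\P(\mathcal B(M_\ell,t)\ge k_\ell)\le\alpha\big\},
\]
where $\mathcal B(\cdot,\cdot)$ is a binomial variable.

\subsection{Goal and results}

For an integer $r\ge1$, consider the condition
\begin{equation}\tag{DA$_r$}\label{DA}
\text{$(p_i)_{i\in\cH_0}$ is independent of $(p_j)_{j\in J}$ for every $J\subset\cH_1$ with $|J|\le r$.}
\end{equation}
It gives rise to three nested models $\cP_r\supset\cP^I_r\supset\cP^{II}_r$:
\begin{itemize}
\item $\cP_r$ contains all the configurations satisfying \eqref{DA};
\item $\cP^I_r$ contains those for which, in addition, the null $p$-values are mutually independent;
\item $\cP^{II}_r$ contains those for which $(p_i)_{i\in\cH_0\cup J}$ is a mutually independent family for every $J\subset\cH_1$ with $|J|\le r$.
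\end{itemize}
The two corollaries of \cite{Roq2011} state that $R^{LR}$ controls the FDP on $\cP_m$ and that $R^Q$ does so on $\cP^I_m$. Our goal is to find how small $r$ can be. For fixed $\alpha,\gamma$ and $m\to\infty$, we prove that
\begin{equation}\label{main}
\sup_{P\in\cP^I_r}\P(\FDP(R^Q)>\gamma)\longrightarrow
\begin{cases}1&\text{if }r/\sqrt m\to0,\\ \alpha&\text{if }r/\sqrt m\to\infty.\end{cases}
\end{equation}
The same threshold governs $R^{LR}$ on $\cP_r$. For that procedure we also obtain the order of the error for all $m$, $r$ and $\alpha$: with positive constants depending only on $\gamma$,
\begin{equation}\label{mainLR}
c_\gamma\min(1,\alpha\Lambda)\le\sup_{P\in\cP_r}\P(\FDP(R^{LR})>\gamma)\le C_\gamma\,\alpha\Lambda,
\qquad \Lambda=1+\log_+(m/r^2).
\end{equation}
Last, the first line of \eqref{main} remains true in the smaller model $\cP^{II}_r$ when $r$ is fixed.

\subsection{Overview of the paper}

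Section~\ref{sec:tools} contains tools on polynomials. The counterexamples are built in Section~\ref{sec:lower}, and Section~\ref{sec:upper} shows that the order $\sqrt m$ is the right one. Section~\ref{sec:disc} compares the results with earlier work. Throughout, $C$ denotes an absolute constant that may change from line to line; subscripts indicate dependence on parameters.

\section{Key concepts and tools}\label{sec:tools}

\subsection{Hiding a count}

The next lemma lets the number of strong signals be, with high probability, a prescribed function of the null $p$-values, while \eqref{DA} holds exactly.

\begin{lemma}\label{lem:hide}
Assume that $K=\lfloor n/r^2\rfloor\ge1$ and let $\beta\in(0,1]$. Fix any distribution of the null $p$-values and any measurable function $s$ of them with integer values in $[0,\beta K]$. Then there are $n$ non-null $p$-values in $\{0,1\}$ such that \eqref{DA} holds and, conditionally on the nulls, exactly $s$ of them equal $0$ with probability at least $1/(1+4\beta)$.
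\end{lemma}

\begin{proof}
Let $L_0,\dots,L_r$ be the Lagrange basis polynomials for the nodes $x_j=Kj^2$, $0\le j\le r$. For $0\le s\le\beta K$ we have $L_0(s)=\prod_{i=1}^r(1-s/(Ki^2))\in[0,1]$ and, for $j\ge1$,
\[
|L_j(s)|\le\frac{\beta}{j^2}\prod_{1\le i\le r,\ i\ne j}\frac{i^2}{|i^2-j^2|}
=\frac{\beta}{j^2}\,\frac{2(r!)^2}{(r-j)!\,(r+j)!}\le\frac{2\beta}{j^2}.
\]
Hence the following combination of point masses is a nonnegative measure on $\{0,\dots,n\}$:
\[
\nu_s=\delta_s+(1-L_0(s))\delta_0+\sum_{j=1}^r\big(2\beta j^{-2}-L_j(s)\big)\delta_{x_j}.
\]
For a polynomial $f$ of degree at most $r$, the interpolation formula gives $\int f\,d\nu_s=f(0)+2\beta\sum_{j=1}^rj^{-2}f(x_j)$, which does not depend on $s$. In particular, the total mass does not depend on $s$ and is at most $1+4\beta$.

Given the nulls, draw $S$ from the normalized $\nu_s$. Set a uniformly chosen set of $S$ non-null $p$-values to $0$ and the others to $1$. The conditional probability that $j\le r$ specified non-nulls all vanish is the conditional mean of $\binom Sj/\binom nj$, so it does not depend on the nulls. These probabilities determine the law of any $r$ non-nulls, which proves \eqref{DA}.
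\end{proof}

The order $\sqrt n$ in such moment problems goes back to \cite{LN1990,NS1994}, and the choice of squares as nodes is borrowed from \cite{Spa2008}.

\subsection{Statistics of low degree}\label{sec:degree}

Let $y=(y_1,\dots,y_n)$ be the vector of non-null $p$-values, with $n\ge1$. A function of $y$ has \emph{degree at most $d$} if it is a finite sum of bounded measurable functions, each depending on at most $d$ coordinates. Consider a statistic $Z$ with finitely many values, computed from $y$ and from independent auxiliary randomness. We say that $Z$ has degree at most $d$ if every function $y\mapsto\P(Z=z\mid y)$ has degree at most $d$. Two properties follow from the definition.
\begin{itemize}
\item Under \eqref{DA}, a statistic of degree at most $r$ is independent of the null $p$-values. Indeed, each summand of $\P(Z=z\mid y)$ is independent of them.
\item Suppose that several statistics are drawn in turn, each chosen in view of the previous outputs, with degrees at most $d_1,d_2,\dots$. Since conditional probabilities multiply, any function of the outputs has degree at most $d_1+d_2+\cdots$.
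\end{itemize}

We need two statistics of low degree. Both are built from the Fej\'er kernel
\[
F_D(x)=\frac{\sin^2(Dx)}{D^2\sin^2x}=\frac1{D^2}\sum_{|k|<D}(D-|k|)\cos(2kx)\in[0,1].
\]

\begin{lemma}[Counting]\label{lem:count}
Let $N=|\{i:y_i\in A\}|$ for an interval $A$, and let $h>0$, $\varepsilon\in(0,1/2]$. There is a statistic $N^+$ of degree at most $Ch^{-1}\sqrt n\log(1/\varepsilon)$ such that, for every $y$, with probability at least $1-\varepsilon$,
\[
N\le N^+\le N+4h\sqrt{N\wedge(n-N)}+4h^2.
\]
\end{lemma}

\begin{proof}
Write $N=n\sin^2\varphi$ with $\varphi\in[0,\pi/2]$, and let $\zeta=h/\sqrt n$ and $D=\lceil3\pi/\zeta\rceil$. Draw $x$ from $\{0,\pi/D,\dots,(D-1)\pi/D\}$ with probabilities $F_D(\varphi-x)$, which sum to one. Let $\tilde\varphi$ be the distance from $x$ to $\pi\mathbb Z$. The grid is symmetric modulo $\pi$, so the probability of each value of $\tilde\varphi$ is an even trigonometric polynomial in $2\varphi$ of degree at most $D-1$. It is thus a polynomial in $\cos2\varphi=1-2N/n$, and $\tilde\varphi$ has degree at most $D-1\le3\pi/\zeta$.

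Since $F_D(u)\le\pi^2/(2Du)^2$ for $|u|\le\pi/2$, we have
$\P(|\tilde\varphi-\varphi|>3\pi/D\mid y)\le2\sum_{i\ge3}(2i)^{-2}\le1/4$.
Hence the median $\bar\varphi$ of $O(\log(1/\varepsilon))$ independent copies is within $\zeta$ of $\varphi$ with probability at least $1-\varepsilon$. Take $N^+=n\sin^2\big((\bar\varphi+\zeta)\wedge\frac\pi2\big)$. On that event, Taylor's formula gives $N\le N^+\le N+2n\zeta\sin2\varphi+4n\zeta^2$. We conclude with $n\sin2\varphi=2\sqrt{N(n-N)}$.
\end{proof}

\begin{lemma}[Searching]\label{lem:search}
Let $f_1,\dots,f_B$ be functions of $y$ with values in $[0,1]$ and degree at most $d$, and let $\varepsilon\in(0,1)$. There is a statistic $I\in\{1,\dots,B,\infty\}$ of degree at most $Cd\sqrt{B/\varepsilon}$ such that, for all $y$ and $i\le B$,
\[
\P(I=i\mid y)\le400f_i(y)/\varepsilon,\qquad\text{and}\qquad\P(I>i\mid y)\le\varepsilon\ \text{ if }f_i(y)\ge1/2.
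\]
\end{lemma}

\begin{proof}
Let $D=\lceil\sqrt{14B/\varepsilon}\,\rceil$ and let $G$ be the polynomial of degree $D-1$ with $G(\sin^2x)=F_D(x)$. On $[0,1]$ we have $0\le G(u)\le1\wedge(D^2u)^{-1}$, and $G(u)\ge4/\pi^2$ for $u\le D^{-2}$. Thus $\int_0^1G^2\ge1/(7D^2)$. Let $W$ have a density proportional to $G^2$ on $[0,1]$. This density is at most $7D^2\le400B/\varepsilon$, and $\P(W>1/(2B))\le14B/D^2\le\varepsilon$.

Let $I$ be the first $i$ such that $(f_1(y)+\dots+f_i(y))/B\ge W$, and $I=\infty$ if there is none. The two inequalities follow. The degree bound holds because the distribution function of $W$ is a polynomial of degree $2D-1$ on $[0,1]$.
\end{proof}

The distribution used in Lemma~\ref{lem:count} is the output law of the amplitude estimation algorithm of \cite{BHMT2002}, and Lemma~\ref{lem:search} plays the role of Grover's search \cite{Gro1996}. The passage from such algorithms to polynomials is due to \cite{BBCMW2001}.

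\section{Lower bounds}\label{sec:lower}

\subsection{The Lehmann--Romano procedure}

Fix $\beta\in(0,1)$, take $n=\lfloor\beta m/2\rfloor$ and assume that $K=\lfloor n/r^2\rfloor\ge1$. Let $H_K=\sum_{k=1}^K1/k$ and $b=\min(\alpha\gamma\beta/2,1/H_K)$. We use a null distribution of the type introduced by Hommel \cite{Hom1983}. Draw $k\in\{1,\dots,K\}$ with probability $b/k$, and put $k=0$ with the remaining probability. Give the value $\alpha\gamma\beta k/m$ to $k$ uniformly chosen nulls, and the value $1$ to the other nulls. These are valid $p$-values, because $m_0\ge m/2$ and so
\[
\P(p_i\le\alpha\gamma\beta j/m)=jb/m_0\le\alpha\gamma\beta j/m,\qquad i\in\cH_0,\ 1\le j\le K.
\]

Apply Lemma~\ref{lem:hide} with $s=\lfloor\beta k\rfloor$. With probability at least $bH_K/(1+4\beta)$, we have $k\ge1$ and exactly $s$ non-nulls vanish. Since $t^{LR}_\ell\ge\alpha\gamma\ell/m$ and $s+1>\beta k$, the procedure $R^{LR}$ then rejects these $s+k$ hypotheses. A thresholding procedure containing $R^{LR}$ rejects either exactly this set or all hypotheses. Its FDP is $k/(k+s)$ or $m_0/m$, and both are at least $1/(1+\beta)$. We have thus found $P\in\cP_r$ such that
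\begin{equation}\label{LRlow}
\P\Big(\FDP\ge\frac1{1+\beta}\Big)\ge\frac{\min(1,\alpha\gamma\beta H_K/2)}{1+4\beta}.
\end{equation}

If $r=o(\sqrt m)$ and $\beta$ tends to zero slowly enough, the right-hand side tends to one. For a bound at fixed $m$, take $\beta=1-\gamma$, so that $1/(1+\beta)>\gamma$. If $K\ge1$, then $H_K\ge1\vee\log(\beta m/(2r^2))\ge c_\gamma\Lambda$. If $K=0$, then $\Lambda\le C_\gamma$, and $m$ i.i.d.\ uniform nulls give $\FDP=1$ with probability at least $1-(1-\alpha/m)^m\ge\alpha/2$. This proves the following.

\begin{theorem}\label{th:LRlow}
For all $m$, $r$ and $\alpha$, there is $P\in\cP_r$ under which every thresholding procedure $R\supset R^{LR}$ satisfies $\P(\FDP(R)>\gamma)\ge c_\gamma\min(1,\alpha\Lambda)$. If $\alpha,\gamma$ are fixed and $r=o(\sqrt m)$, there are configurations in $\cP_r$ under which the FDP of any such procedure tends to $1$ in probability.
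\end{theorem}

\subsection{The quantile-binomial procedure}

From now on in this section, the nulls are i.i.d.\ uniform, with order statistics $U_{(1)}\le\dots\le U_{(m_0)}$. For $0\le s\le n$, let
\[
v_m(s)=\max\{v\le m_0:U_{(i)}\le t^Q_{s+i}\text{ for all }1\le i\le v\}.
\]
This is the number of nulls that the step-down algorithm accumulates when it starts from $s$ non-null $p$-values equal to zero. With $a=\gamma/(1-\gamma)$ and $s\ge1$, let $X_m(s)=(v_m(s)-as)/\sqrt s$. Then $X_m(s)>0$ if and only if $v_m(s)/(s+v_m(s))>\gamma$.

\begin{lemma}\label{lem:clt}
If $m_0/m\to1$, then $X_m(\cdot)$ converges in the sense of finite-dimensional distributions to a process $X(\cdot)$. As $s\to\infty$, $X(s)$ converges in law to a nondegenerate Gaussian variable $\xi$ with $\P(\xi>0)=\alpha$. For fixed $L$, as the integer $q$ tends to infinity, $(X(q^{2g}))_{1\le g\le L}$ converges in law to $L$ independent copies of $\xi$.
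\end{lemma}

\begin{proof}
Let $\Gamma_i$ be the partial sums of i.i.d.\ standard exponential variables and let $\lambda_k$ be the $\alpha$-quantile of $\Gamma_k$. For fixed $\ell$ and large $m$, $t^Q_\ell$ is the $\alpha$-quantile of the $k_\ell$-th smallest of $M_\ell$ uniform variables, so $mt^Q_\ell\to\lambda_{k_\ell}$. Also, any finite number of the variables $mU_{(i)}$ converge jointly to the corresponding $\Gamma_i$. The first assertion follows, with
\[
X(s)=\frac{v(s)-as}{\sqrt s},\qquad v(s)=\max\{v:\Delta_i\le0\text{ for all }1\le i\le v\},\qquad\Delta_i=\Gamma_i-\lambda_{k_{s+i}}.
\]
Here $v(s)$ is finite, because $\Delta_i/i\to1-\gamma$ almost surely.

Fix $x\in\mathbb R$, and let $v=\lceil as+x\sqrt s\,\rceil$ and $z=\Phi^{-1}(\alpha)$. By the central limit theorem, uniformly in $i\le v$,
\[
\lambda_{k_{s+i}}=\gamma(s+i)+z\sqrt{\gamma(s+i)}+o(\sqrt s).
\]
For $\gamma'\in(\gamma,1)$, we get $\Delta_i-\Delta_v\le\gamma'(v-i)-(\Gamma_v-\Gamma_i)+o(\sqrt s)$. A random walk with negative drift has a finite supremum. Therefore
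\[
\max_{i\le v}\Delta_i=\Delta_v+o_\P(\sqrt s)=(\Gamma_v-v)+(1-\gamma)x\sqrt s-z\sqrt{as}+o_\P(\sqrt s).
\]
Up to an event of vanishing probability, $\{X(s)\ge x\}$ thus coincides with
\[
\big\{(\Gamma_v-v)/\sqrt v\le z-(1-\gamma)x/\sqrt a\big\}.
\]
This gives the second assertion. The third follows because standardized partial sums at times whose ratios tend to infinity are asymptotically independent.
\end{proof}

Assume that $r=o(\sqrt m)$ and take $n=\lceil r\sqrt m\,\rceil$, so that $n/m\to0$ and $K=\lfloor n/r^2\rfloor\to\infty$. Fix $L$ and $q$. Let $s$ be the first element of $\{q^2,q^4,\dots,q^{2L}\}$ at which $X_m$ is positive, and $s=0$ if there is none. Apply Lemma~\ref{lem:hide} with $\beta=q^{2L}/K\to0$. The resulting configuration lies in $\cP^I_r$, and with probability tending to one, exactly $s$ non-nulls equal $0$ while the others equal $1$.

Suppose that this occurs with $s\ne0$, and consider a thresholding procedure containing $R^Q$. Either it rejects everything, and its FDP is $m_0/m>\gamma$ for large $m$, or it rejects exactly $s$ non-nulls and at least $v_m(s)$ nulls, and its FDP again exceeds $\gamma$. By Lemma~\ref{lem:clt}, $\P(s\ne0)$ tends to $1-(1-\alpha)^L$ when $m\to\infty$ and then $q\to\infty$. As $L$ is arbitrary, a diagonal argument yields the next result.

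\begin{theorem}\label{th:Qlow}
Fix $\alpha,\gamma\in(0,1)$ and let $r=o(\sqrt m)$. There are configurations in $\cP^I_r$, with i.i.d.\ uniform nulls, under which $\P(\FDP(R)>\gamma)\to1$, uniformly over all thresholding procedures $R\supset R^Q$.
\end{theorem}

Since $\alpha$ is arbitrary, no fixed reduction of the nominal level repairs the procedure.

\begin{remark}
For $R^Q$ itself, the example does not rely on non-null $p$-values equal to $1$. Replace them by independent uniform variables. Condition \eqref{DA} is preserved, and each non-null $p$-value becomes stochastically smaller than a uniform variable. For fixed $L$ and $q$, the original algorithm stops at a threshold of order $O_\P(1/m)$. Since $n=o(m)$, its output is unchanged with probability tending to one.
\end{remark}

\subsection{Case of $r$-wise independent $p$-values}

In the previous example the non-null $p$-values are dependent, as the model of \cite{Roq2011} allows. We now fix $r$ and make them $r$-wise independent as well. The idea is to offer the algorithm many successive occasions to stop. Each is very unlikely to be taken, unless the nulls are in excess at that point.

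Let $x$ be a large integer, $L=x^{r+1}$, and let $q$ be an even integer, large compared with $x$. These numbers stay fixed as $m\to\infty$. For $1\le g\le L$, put
\[
s_g=q^{2g},\qquad s_g^+=s_g+2x\sqrt{s_g},\qquad d_g=\lfloor(1+a)s_g+x\sqrt{s_g}\rfloor,\qquad u_g=t^Q_{d_g},
\]
with $d_0=1$ and $u_0=0$. The non-nulls come in $L$ batches. Batch $g$ contains $s_g$ ``coins'', each equal to $u_{g-1}$ (heads) or $u_g$ (tails). It also contains constants equal to $u_{g-1}$, in such a number that the first $g$ batches have $\frac32s_g+3x\sqrt{s_g}$ elements in total. Write the number of heads in batch $g$ as $(s_g+Z_g\sqrt{s_g})/2$. For $\ell\ge d_{g-1}$, the number of non-nulls that are at most $t^Q_\ell$ is at least
\[
S_g=s_g+(3x+Z_g/2)\sqrt{s_g}.
\]
It equals $S_g$ if moreover $\ell\le d_g-1/\gamma$, since then $k_\ell<k_{d_g}$ and $t^Q_\ell<u_g$.

We need a second distribution for the coins, besides that of independent fair coins. Let $Z$ have the law of $Z_g$ for independent fair coins. As $q\to\infty$, the matrix $(\E[Z^{i+j}\ind{|Z|\le1}])_{0\le i,j\le r}$ converges to a positive definite limit. For large $q$, there is thus a polynomial $\psi$ of degree at most $r$ such that
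\[
\E[\psi(Z)Z^i\ind{|Z|\le1}]=(-6x)^i\quad(0\le i\le r),\qquad\sup_{[-1,1]}|\psi|\le C_rx^r.
\]
Let $\varepsilon=1/(C_rx^r)$. Multiply the mass of each point $z\in[-1,1]$ by $1-\varepsilon\psi(z)$, and add a mass $\varepsilon$ at $-6x$, which is a possible value of $Z$. The result is a probability distribution with the same first $r$ moments as $Z$. If $Z_g$ has this modified law and the heads are placed uniformly, any $r$ coins are independent and fair, by the argument at the end of the proof of Lemma~\ref{lem:hide}. Such perturbations are standard for $r$-wise independent bits, see \cite{BGP2012}.

Conditionally on the nulls, draw the batches independently. Use the modified law for batch $g$ if $X_m(s_g)>0$, and independent fair coins otherwise. This configuration belongs to $\cP^{II}_r$. Call $g$ a \emph{trap} if $X_m(s_g)>0$ and $Z_g=-6x$, in which case $S_g=s_g$. Consider the following events:
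\begin{itemize}
\item[(a)] there is a trap;
\item[(b)] $S_g\ge s_g^+$ for every $g$ that is not a trap;
\item[(c)] $s_g+v_m(s_g)+1\le d_g-1/\gamma$ and $s_g^++v_m(s_g^+)\ge d_g$ for every $g$.
\end{itemize}
Let $m\to\infty$ and then $q\to\infty$. By Lemma~\ref{lem:clt}, (a) fails with limiting probability at most $(1-\alpha\varepsilon)^L$, and (c) fails with limiting probability at most $L\,\P(|\xi|\ge x)$. The inequality in (b) means $Z_g\ge-2x$, and the two laws of $Z_g$ agree below $-2x$ except at $-6x$. By Hoeffding's inequality, (b) fails with probability at most $Le^{-2x^2}$. All three bounds tend to zero as $x\to\infty$.

Assume (a)--(c) and let $g$ be the first trap. For $h<g$, the steps $d_{h-1}\le\ell<d_h$ are passed, because $S_h\ge s_h^+$ and $\ell\le s_h^++v_m(s_h^+)$. Next, $d_{g-1}\le s_g$ for large $q$, and the non-null count is exactly $s_g$ from step $d_{g-1}$ to step $s_g+v_m(s_g)+1$. The algorithm therefore stops with $s_g$ correct and $v_m(s_g)$ false rejections. As $X_m(s_g)>0$, its FDP exceeds $\gamma$. We have proved:

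\begin{theorem}\label{th:rwise}
For fixed $r\ge1$ and $\alpha,\gamma\in(0,1)$, we have $\sup_{P\in\cP^{II}_r}\P(\FDP(R^Q)>\gamma)\to1$ as $m\to\infty$. The supremum may be restricted to configurations with i.i.d.\ uniform nulls.
\end{theorem}

\section{Upper bounds}\label{sec:upper}

In this section we assume $1\le n<m$. Indeed, the FDP is zero if $n=m$. If $n=0$, an error requires passing the first step, which has probability at most $\alpha$ for each procedure in its model.

\subsection{Reduction to a first crossing}

Consider a step-down procedure with thresholds $(t_\ell)$ and let $V(t)=|\{i\in\cH_0:p_i\le t\}|$. For $1\le j\le n+1$, let $\ell_j$ be the smallest integer $\ell$ with $(1-\gamma)\ell>j-1$, and put
\[
\tau_j=t_{\ell_j\wedge m},\qquad\kappa_j=\ell_j-j+1,\qquad N_j=|\{i:y_i\le\tau_j\}|,\qquad j^\star=\min\{j:N_j<j\}.
\]
The first crossing $j^\star$ exists because $N_{n+1}\le n$. Let $\cJ=\{j\le n+1:\ell_j\le m\}$. From $\lceil(1-\gamma)\ell_j\rceil=j$ and $\lceil(1-\gamma)(\ell_j-1)\rceil=j-1$, we obtain for $j\in\cJ$
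\begin{equation}\label{index}
k_{\ell_j}=\kappa_j,\qquad M_{\ell_j}=m-j+1\ge m_0\vee\kappa_j,\qquad\gamma j\le\kappa_j\le j/(1-\gamma).
\end{equation}

Suppose that the FDP exceeds $\gamma$, with $S$ correct rejections among $\hat\ell$. Then $S<(1-\gamma)\hat\ell$, so $\ell_{S+1}\le\hat\ell$, $N_{S+1}\le S$ and $j^\star\le S+1$. For each $j\le j^\star$, step $\ell_j$ has therefore been passed. Hence
\begin{equation}\label{witness}
\FDP>\gamma\quad\Longrightarrow\quad j\in\cJ\ \text{ and }\ V(\tau_j)\ge\kappa_j-(N_j-j+1)\quad\text{for all }j\le j^\star.
\end{equation}
The proofs in \cite{LR2005,Roq2011} apply this at $j=j^\star$ and use that $j^\star$ is independent of the nulls. Under \eqref{DA} this independence is lost. We will replace $j^\star$ by an approximate crossing that has low degree.

\subsection{Locating the first crossing}

For $\eta\in(0,1/2)$, define
\[
w_j=j\wedge(n+2-j),\qquad\delta_j=\eta\big(\sqrt{w_j}+nw_j/m\big).
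\]
The first term of the tolerance $\delta_j$ will be absorbed by the fluctuations of $V(\tau_j)$. The second will be absorbed by the gap between $m_0$ and its upper bound $M_{\ell_j}$.

\begin{proposition}\label{prop:locate}
There is an absolute constant $C_0$ with the following property. For any $\eta\in(0,1/2)$ and $w_0\ge1$, there is a statistic $\hat\jmath\in\{1,\dots,n+1,\infty\}$ of degree at most $C_0\eta^{-2}w_0^{-1/14}\sqrt m$ such that, for every $y$ with $w_{j^\star}\ge w_0$,
\[
\P\big(\hat\jmath\le j^\star\text{ and }N_{\hat\jmath}\le\hat\jmath-1+\delta_{\hat\jmath}\ \big|\ y\big)\ge1-\eta.
\]
\end{proposition}

\begin{proof}
For $w=2^b$, $b\ge0$, the set $\{j:w\le w_j<2w\}$ splits into at most two intervals, each with at most $w$ elements. We call them blocks and keep those with $2w>w_0$. Each block will produce an output, and $\hat\jmath$ will be the smallest one ($\infty$ if no block is kept).

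Fix a block and put
\[
\delta=\eta\Big(\sqrt w+\frac{nw}m\Big),\quad\omega=\frac w\delta,\quad v=w\,\omega^{-1/3},\quad
\varepsilon=\frac\eta{10(b+1)^2},\quad\varepsilon'=\frac{\varepsilon^2}{1600\,\omega}.
\]
Then $\delta\le\delta_j$ on the block, $\omega\ge1$ and $\delta\le v\le w$. From the left end of the block, lay out a coarse grid with step $\lceil v\rceil$ and a fine grid with step $\lceil\delta/3\rceil$. They have at most $2\omega^{1/3}$ and $4\omega$ points. Let $c(j)$ be the last coarse point that is at most $j$.

\emph{Construction.} First, for each coarse point $c$, draw the statistic $N_c^+$ of Lemma~\ref{lem:count} with parameters $\delta/(40\sqrt w)$ and $\varepsilon'$, and regard these values as fixed. Next, for a fine point $j$, let $T_j$ be the statistic of Lemma~\ref{lem:count} for the count $N_j-N_{c(j)}$, with parameters $\delta/(40\sqrt v)$ and $\varepsilon'$. We do not draw $T_j$, but form the function
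\[
f_j(y)=\P\big(T_j\le j-1+\delta-N^+_{c(j)}\ \big|\ y\big),
\]
where the probability is over $T_j$ only. The output of the block is the fine point (or $\infty$) given by Lemma~\ref{lem:search}, applied with parameter $\varepsilon$ to the $f_j$ in increasing order of $j$.

\emph{Accuracy.} With probability at least $1-\varepsilon$, all the $N_c^+$ satisfy the bounds of Lemma~\ref{lem:count}. Assume that they do. A fine point with $N_j>j-1+\delta$ then has $f_j(y)\le\varepsilon'$. The output is such a point with probability at most $4\omega\cdot400\varepsilon'/\varepsilon=\varepsilon$.

Suppose now that the block contains $j^\star$. Let $j$ be the last fine point that is at most $j^\star$, and $c=c(j)$. Then $j^\star-j\le\delta/3$ and $j-c\le v$. Since $j^\star$ is the first crossing,
\[
c-1\le N_c\le N_j\le j^\star-1.
\]
It follows that $N_c\wedge(n-N_c)\le w_{j^\star}+j^\star-c\le3w$ and $N_j-N_c\le3v$. With our parameters, each of the two error terms from Lemma~\ref{lem:count} is at most $(\sqrt3/10+1/400)\delta\le\delta/3$. With probability at least $1-\varepsilon'$, we thus have $N_c^++T_j\le j^\star-1+2\delta/3\le j-1+\delta$. Hence $f_j(y)\ge1/2$, and the output exceeds $j^\star$ with probability at most $\varepsilon$.

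The total probability of these failures, over all blocks, is at most $\sum_{b\ge0}6\eta/(10(b+1)^2)<\eta$. When none occurs, $\hat\jmath$ has the two required properties.

\emph{Degree.} By Section~\ref{sec:degree}, the output of the block has degree at most
\[
C\log(1/\varepsilon')\Big(\omega^{1/3}\frac{\sqrt{nw}}\delta+\sqrt{\frac\omega\varepsilon}\,\frac{\sqrt{nv}}\delta\Big)
\le C\varepsilon^{-1/2}\log(1/\varepsilon')\,\omega^{1/3}\,\frac{\sqrt{nw}}\delta.
\]
Since $\delta\ge\eta\sqrt w$, we have $\omega^{1/3}\le\eta^{-1/3}w^{1/6}$. The inequality of arithmetic and geometric means gives $\delta\ge\eta\sqrt{n/m}\,w^{3/4}$, so $\sqrt{nw}/\delta\le\eta^{-1}w^{-1/4}\sqrt m$. Finally, $\varepsilon^{-1/2}\log(1/\varepsilon')\le C(b+1)^2\eta^{-2/3}$. The degree of the block is therefore at most $C\eta^{-2}(b+1)^22^{-b/12}\sqrt m$. Summing over the $b$ with $2^{b+1}>w_0$ ends the proof.
\end{proof}

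Assume \eqref{DA} with $r\ge C_0\eta^{-2}w_0^{-1/14}\sqrt m$. Then $\hat\jmath$ is independent of the nulls. Conditioning on all the $p$-values and using \eqref{witness}, we get
\begin{align}
(1-\eta)\,\P(\FDP>\gamma,\ w_{j^\star}\ge w_0)
&\le\P\big(\hat\jmath\in\cJ,\ V(\tau_{\hat\jmath})\ge\kappa_{\hat\jmath}-\delta_{\hat\jmath}\big)\nonumber\\
&\le\max_{j\in\cJ}\P\big(V(\tau_j)\ge\kappa_j-\delta_j\big).\label{key}
\end{align}
For $w_0=1$, the restriction on $w_{j^\star}$ is void and the condition on $r$ holds with
\[
\eta=\eta_0:=C_0^{1/2}(m/r^2)^{1/4},
\]
provided that $\eta_0<1/2$. The auxiliary randomness is only a device of the proof; the procedure is not modified.

\subsection{The Lehmann--Romano procedure}

By \eqref{index}, for $j\in\cJ$ we have $\tau_j\le\alpha\kappa_j/m_0$ and $\delta_j\le2\eta j\le2\eta\kappa_j/\gamma$. If $\eta\le\gamma/4$, Markov's inequality bounds the right-hand side of \eqref{key} by $\alpha/(1-2\eta/\gamma)$.

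Take first $\eta=\gamma/4$ and $w_0=1\vee(C_0\eta^{-2}\sqrt m/r)^{14}$. Then $\P(\FDP>\gamma,\ w_{j^\star}\ge w_0)\le4\alpha$. It remains to treat the set $\{j\in\cJ:w_j<w_0\}$. It consists of at most two intervals with fewer than $w_0$ elements each. On each of them, $\kappa_j$ varies by a factor of at most $w_0/(\gamma(1-\gamma))$, so the values of $\kappa_j$ are covered by at most $C_\gamma\Lambda$ ranges of the form $[\kappa,2\kappa)$. By \eqref{witness}, an error with $\kappa_{j^\star}\in[\kappa,2\kappa)$ implies $V(2\alpha\kappa/m_0)\ge\kappa$, which has probability at most $2\alpha$. Altogether, $\P(\FDP>\gamma)\le C_\gamma\alpha\Lambda$.

If $\eta_0\le\gamma/4$, the choice $\eta=\eta_0$, $w_0=1$ gives $\P(\FDP>\gamma)\le\alpha(1+C_\gamma\eta_0)$. If $\eta_0>\gamma/4$, the same inequality follows from the previous bound, because then $\Lambda\le C_\gamma\eta_0$. This gives the following result which, with Theorem~\ref{th:LRlow}, proves \eqref{mainLR}.

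\begin{theorem}\label{th:LRup}
For all $m$, $r$, $\alpha$, $\gamma$ and all $P\in\cP_r$,
\[
\P(\FDP(R^{LR})>\gamma)\le\alpha\min\big\{C_\gamma\Lambda,\ 1+C_\gamma(m/r^2)^{1/4}\big\}.
\]
\end{theorem}

\subsection{The quantile-binomial procedure}

Let $P\in\cP^I_r$ and assume that $\eta'=8\eta/(\alpha\gamma)\le1/2$. Fix $j\in\cJ$, drop the index $j$ from $\tau_j,\kappa_j,w_j,\delta_j$, and let $u=n+1-j$. Let $Y_0\sim\mathcal B(m_0,\tau)$ and $Y_1\sim\mathcal B(u,\tau)$ be independent, and put $\mu=u\tau$. The variable $V(\tau)$ is stochastically dominated by $Y_0$. Moreover, \eqref{index} and the definition of $t^Q$ give $\P(Y_0+Y_1\ge\kappa)=\alpha$. We claim that
\begin{equation}\label{claim}
\P(Y_0\ge\kappa-\delta)\le\alpha+4\eta'/\sqrt{\alpha\gamma}.
\end{equation}

This is clear if $\delta<1$. Otherwise $w\ge2$, because $\delta\le2\eta w<w$. As $w=j\wedge(u+1)$, we then have $u\ge1$, $w\le2u$ and $nw\le2j(u+1)\le4ju$. By Markov's inequality, $(m_0+u)\tau\ge\alpha\kappa\ge\alpha\gamma j$. In particular $\tau\ge\alpha\gamma j/m$, and hence
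\[
\delta\le\eta\Big(\sqrt w+\frac{4\mu}{\alpha\gamma}\Big).
\]
There are two cases.
\begin{itemize}
\item If $\mu\ge\sqrt w/4$, then $1\le\delta\le\eta'\mu\le\mu/2$. Chebyshev's inequality gives $\P(Y_1<\delta)\le4/\mu\le4\eta'$. Since $\P(Y_0\ge\kappa-\delta)\le\alpha+\P(Y_1<\delta)$, we obtain \eqref{claim}.
\item If $\mu<\sqrt w/4$, then $\delta\le\eta'\sqrt j/4$ and $\tau\le2\mu/w\le1/2$. The binomial variable $Y_0+Y_1$ thus has variance $\sigma^2\ge\alpha\gamma j/2$. The atoms of a binomial law have mass at most $1/\sigma$, so $\P(Y_0+Y_1\ge\kappa-\delta)\le\alpha+\delta/\sigma$, and \eqref{claim} follows again.
\end{itemize}

We now insert \eqref{claim} into \eqref{key}, with $w_0=1$ and $\eta=\eta_0$. If $\eta_0>\alpha\gamma/16$, the bound below is trivial for a large enough constant. We arrive at the following result.

\begin{theorem}\label{th:Qup}
For all $m$, $r$, $\alpha$, $\gamma$ and all $P\in\cP^I_r$,
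\[
\P(\FDP(R^Q)>\gamma)\le\alpha+C_{\alpha,\gamma}(m/r^2)^{1/4}.
\]
\end{theorem}

The left-hand side equals $\alpha$ when all the $p$-values are i.i.d.\ uniform nulls. Theorems~\ref{th:Qlow} and~\ref{th:Qup} therefore prove \eqref{main}.

\section{Discussion}\label{sec:disc}

\subsection{Relation to previous work}

It was known that step-down FDP control can fail without independence between nulls and non-nulls. Romano and Shaikh \cite[Example~3.1]{RS2006} obtain a probability of about $1.48\alpha$ for the original Lehmann--Romano procedure, using non-null $p$-values in $\{0,1\}$ chosen in view of the nulls. Su \cite{Su2018} uses the same kind of adversary, with i.i.d.\ nulls, for the false discovery rate. Delattre and Roquain \cite{DR2015} report a small numerical violation for an oracle step-down procedure under Gaussian equi-correlation. Theorems~\ref{th:LRlow} and~\ref{th:Qlow} borrow the adversary of \cite{RS2006,Su2018}. What they add is that the error probability can tend to one while no set of $r=o(\sqrt m)$ non-nulls carries any information on the nulls.

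Under arbitrary dependence, Lehmann and Romano \cite{LR2005} divide $\alpha$ by a harmonic sum of order $\log m$, a factor that was reduced in \cite{RS2006}. The bounds \eqref{mainLR} connect that situation to the independent one. In particular, for small $\alpha$, a correction of order $\log m$ is still necessary when $r=m^{c}$ with $c<1/2$.

Low-order joint distributions are used in \cite{GHS2014,DR2015} to build thresholds, but these are distributions within the null family. To our knowledge, \eqref{DA} has not been studied for FDP control. In complexity theory, distributions that share all their $r$-dimensional marginals are called $r$-wise indistinguishable, and their link with polynomial approximation is developed in \cite{BIVW2016}. The step specific to our problem is Proposition~\ref{prop:locate}. It follows a first crossing over all rejection numbers, at a precision that the binomial thresholds can tolerate, with no logarithmic factor in the degree.

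\subsection{Conclusion}

Up to a vanishing change of level, the independence assumption in Corollaries~5.3 and~5.4 of \cite{Roq2011} can be weakened to any order much larger than $\sqrt m$, and to no order much smaller. Below this threshold the two procedures fail in different ways. With dependent nulls, the FDP of $R^{LR}$ can be close to one. In our examples for $R^Q$, the bound $\gamma$ is exceeded with probability close to one, but the excess itself can be small.

Two questions remain open. We do not know whether the level is exactly maintained once $r\ge C_{\alpha,\gamma}\sqrt m$. For the model $\cP^{II}_r$, Theorem~\ref{th:rwise} shows that $r$ must grow with $m$, but we have not determined the necessary rate.

\begin{thebibliography}{99}

\bibitem{BBCMW2001}
R.~Beals, H.~Buhrman, R.~Cleve, M.~Mosca, and R.~de Wolf.
Quantum lower bounds by polynomials.
{\em J. ACM}, 48(4):778--797, 2001.

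\bibitem{BGP2012}
I.~Benjamini, O.~Gurel-Gurevich, and R.~Peled.
On $k$-wise independent distributions and Boolean functions.
arXiv:1201.3261, 2012.

\bibitem{BIVW2016}
A.~Bogdanov, Y.~Ishai, E.~Viola, and C.~Williamson.
Bounded indistinguishability and the complexity of recovering secrets.
In {\em Advances in Cryptology, CRYPTO 2016}. Springer, 2016.

\bibitem{BHMT2002}
G.~Brassard, P.~H{\o}yer, M.~Mosca, and A.~Tapp.
Quantum amplitude amplification and estimation.
{\em Contemp. Math.}, 305:53--74, 2002.

\bibitem{DR2015}
S.~Delattre and E.~Roquain.
New procedures controlling the false discovery proportion via Romano--Wolf's heuristic.
{\em Ann. Statist.}, 43(3):1141--1177, 2015.

\bibitem{Gro1996}
L.~K. Grover.
A fast quantum mechanical algorithm for database search.
In {\em Proc. 28th ACM Symposium on Theory of Computing}, pages 212--219, 1996.

\bibitem{GHS2014}
W.~Guo, L.~He, and S.~K. Sarkar.
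Further results on controlling the false discovery proportion.
{\em Ann. Statist.}, 42(3):1070--1101, 2014.

\bibitem{GR2007}
W.~Guo and J.~P. Romano.
A generalized Sidak--Holm procedure and control of generalized error rates under independence.
{\em Stat. Appl. Genet. Mol. Biol.}, 6:Art.~3, 2007.

\bibitem{Hom1983}
G.~Hommel.
Tests of the overall hypothesis for arbitrary dependence structures.
{\em Biometrical J.}, 25:423--430, 1983.

\bibitem{LR2005}
E.~L. Lehmann and J.~P. Romano.
Generalizations of the familywise error rate.
{\em Ann. Statist.}, 33(3):1138--1154, 2005.

\bibitem{LN1990}
N.~Linial and N.~Nisan.
Approximate inclusion-exclusion.
{\em Combinatorica}, 10(4):349--365, 1990.

\bibitem{NS1994}
N.~Nisan and M.~Szegedy.
On the degree of Boolean functions as real polynomials.
{\em Comput. Complexity}, 4(4):301--313, 1994.

\bibitem{RS2006}
J.~P. Romano and A.~M. Shaikh.
On stepdown control of the false discovery proportion.
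{\em IMS Lecture Notes Monogr. Ser.}, 49:33--50, 2006.

\bibitem{Roq2011}
E.~Roquain.
Type I error rate control for testing many hypotheses: a survey with proofs.
{\em J. Soc. Fr. Stat.}, 152(2):3--38, 2011. arXiv:1012.4078.

\bibitem{Spa2008}
R.~\v{S}palek.
A dual polynomial for OR.
arXiv:0803.4516, 2008.

\bibitem{Su2018}
W.~J. Su.
The FDR-linking theorem.
arXiv:1812.08965, 2018.

\end{thebibliography}
\end{document}
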